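\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tW}{\widetilde{W}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Limit Distribution of the Bayesian Generalization Error and Singular Fluctuation in Latent Dirichlet Allocation and Stochastic Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latent Dirichlet allocation (LDA) and stochastic matrix factorization (SMF) are singular learning machines. Hayashi and Watanabe bounded their real log canonical threshold (RLCT), and Hayashi later found its exact value. The RLCT gives the mean generalization error of the ordinary posterior. It does not give the distribution of that error, the constant term of the free energy, or the error at any other temperature.

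In this paper, we determine the whole leading term of the zeta function. For every positive true factorization of full rank and any number of redundant topics, the rescaled prior converges to an explicit mixture of Lebesgue measures on linear subspaces. The RLCT is half of their common dimension.

The mixture yields the limit distributions of the free energy and the generalization error at every temperature, also under local perturbations of the true distribution, and a formula for the singular fluctuation. In an overfitted model that is not saturated, the singular fluctuation strictly exceeds the RLCT. Hence every inverse temperature below one gives a smaller asymptotic generalization error than ordinary Bayesian inference.
\end{abstract}

\section{Introduction}

\subsection{Latent Dirichlet Allocation}
Latent Dirichlet allocation (LDA) \cite{BNJ} describes each of $N$ documents as a mixture of $H$ topics, a topic being a distribution on $M$ words. The true number $H_0$ of topics is unknown, so a user has to compare models with $H>H_0$. The redundant topics of such a model are not identifiable, and the posterior is far from normal even for a large sample.

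Hayashi and Watanabe \cite{HW} studied this situation through the real log canonical threshold (RLCT). Their Main Theorem states that, for a minimal true factorization with positive entries, the RLCT is at most
\begin{equation}\label{HWbound}
\frac12\bigl[M-1+(H_0-1)(M+N-3)+(H-H_0)\min\{M-1,N\}\bigr].
\end{equation}
Hayashi \cite{H21} then obtained the exact RLCT and its multiplicity for true factors of full rank. To our knowledge, this is the strongest published result on the problem.

\subsection{Stochastic Matrix Factorization}
A matrix is called stochastic if its columns are probability vectors. Stochastic matrix factorization (SMF) \cite{Adams,HW} fits a product $AB$ of two such matrices to data. The word probabilities of LDA form a product of the same kind, and the two models share their RLCT \cite{HW}.

Without the stochastic constraint, the RLCT was computed by Aoyagi and Watanabe \cite{AW}, and \cite{H21} proceeds by reduction to their theorem. Pepin Lehalleur and Rim\'anyi \cite{LR} showed that this RLCT is half the codimension of the set of true parameters. Treisman \cite{Tre} rederived it, with its multiplicity and its local values, from singular value coordinates. Related recent work treats non-negative matrix factorization \cite{HME} and small-ball probabilities of Gaussian matrix products \cite{Tian}.

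\subsection{Bayesian Learning Theory}
In Watanabe's theory \cite{W09,W10}, a learning curve is governed by two invariants, the RLCT $\lambda$ and the singular fluctuation $\nu$. For sample size $n$ and inverse temperature $\beta$, the generalization error $G_n$ satisfies
\begin{equation}\label{curve}
\E[G_n]=\Bigl(\nu+\frac{\lambda-\nu}{\beta}\Bigr)\frac1n+o\Bigl(\frac1n\Bigr).
\end{equation}
Only at $\beta=1$ does $\nu$ drop out. The theory also shows that $nG_n$ and the centered free energy converge in law. However, $\nu$ and these limits are expressed through a resolution of singularities, and they cannot be recovered from $\lambda$. Watanabe and Amari \cite{WA} made explicit calculations for a layered model with one hidden unit, allowing the true distribution to approach the singularity at the rate $n^{-1/2}$. We know of no corresponding result for LDA or SMF.

\subsection{Main Contribution and Structure of Paper}
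We strengthen the results of \cite{HW,H21} in three ways.
\begin{enumerate}
\item Beyond the position and order of the largest pole of the zeta function, we find its leading coefficient, and we do so as a measure (Theorem \ref{main}).
\item We identify the limit distributions of the free energy and the generalization error for every $\beta>0$, also when the true distribution contains weak topics (Theorem \ref{laws}).
\item We determine $\nu$ and decide exactly when $\nu>\lambda$ (Theorem \ref{fluct}). In one family we find a phase transition at $\beta=1/2$ (Theorem \ref{square}).
\end{enumerate}
Section 2 states these results and Section 3 collects the lemmas. Section 4 outlines the proof of the Main Theorem and deduces the other theorems from it. Section 5 discusses sharpness and an example, and Section 6 concludes. The complete proofs of the Main Theorem and the lemmas are in the appendices.

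\section{Framework and Main Result}

\subsection{Framework of Bayesian Learning}
Let $X_1,\dots,X_n$ be independent with density $q$, let $p(x|w)$ be a model, and let $\varphi(w)$ be a prior. For $\beta>0$, the posterior is proportional to $\varphi(w)\prod_lp(X_l|w)^\beta$. We write $\langle\cdot\rangle_n$ for the posterior mean. The free energy, the generalization error and the empirical entropy are
\begin{gather*}
F_n=-\frac1\beta\log\int\varphi(w)\prod_{l=1}^np(X_l|w)^\beta dw,\\
G_n=\int q(x)\log\frac{q(x)}{\langle p(x|w)\rangle_n}dx,\qquad
S_n=-\frac1n\sum_{l=1}^n\log q(X_l).
\end{gather*}

\subsection{Relationship between Algebraic Geometry and Learning Theory}
Let $K(w)$ be the Kullback--Leibler divergence from $q$ to $p(\cdot|w)$, and put
\[
\zeta(z)=\int K(w)^z\varphi(w)dw .
\]
The RLCT is the negative of the largest pole of $\zeta$, and the multiplicity is the order of that pole. These two numbers tell how much prior mass lies near the true distribution. The limit laws also depend on the directions in which this mass lies. We therefore magnify a neighborhood of the true distribution and study the image of the prior in it.

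\subsection{Main Theorem}
Let $M,N\geqq2$ and $H\geqq H_0\geqq1$. The parameter set $W$ consists of the pairs $w=(A,B)$ of stochastic matrices of sizes $M\times H$ and $H\times N$. Its affine hull $\tW$ carries the Euclidean metric and the measure $dw$. We assume that $\varphi$ is continuous on $W$ and positive in its interior. This includes all Dirichlet priors with hyperparameters at least one.

The true matrix is $C=(c_{ij})=A_0B_0$, where $A_0$ and $B_0$ are stochastic with positive entries and inner dimension $H_0$. Put $r=\rank C$. We call $r=H_0$ the \emph{full rank case}.

\begin{defi}[\textbf{LDA and SMF}]
In LDA, an observation is a pair of a word $i$ and a document $j$, with probability $q_j(AB)_{ij}$. Here $(q_j)$ is a fixed positive probability vector. In SMF, an observation is $AB$ plus a matrix of independent standard normal variables.

Let $\cV$ be the space of $M\times N$ matrices with zero column sums. We give it the inner product $(\cdot,\cdot)$ with
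\[
\|\delta\|^2=\sum_{i,j}\frac{q_j}{c_{ij}}\delta_{ij}^2\quad\text{in LDA},\qquad
\|\delta\|^2=\sum_{i,j}\delta_{ij}^2\quad\text{in SMF}.
\]
\end{defi}

In both models $K(w)=(\frac12+o(1))\|AB-C\|^2$ as $AB\to C$, and $K\to0$ only if $AB\to C$. Lebesgue measures on subspaces of $\cV$, orthogonal projections and normal distributions always refer to this inner product.

Put $M'=M-r$, $N'=N-r$, $H'=H-r$, $s=\min\{M',H'\}$, and
\[
f(k)=(M'-k)(H'-k)+N'k\qquad(k=0,1,\dots,s).
\]
Let $\Lambda$ be the minimum of $f$, let $\kappa$ be its largest minimizer, and let $m\in\{1,2\}$ be the number of minimizers. Set
\[
\kappa'=\min\{N',H'-\kappa\},\qquad d_0=r(M+N-r)-N,\qquad \lambda=\frac{d_0+\Lambda}{2}.
\]
From now on, $\lambda$ denotes this number. In the full rank case, $(\lambda,m)$ is the pair found in \cite{H21}. We write $L_\ep=\log(1/\ep)$, and $\sigma_k(\cdot)$ for the $k$-th largest singular value.

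\begin{defi}[\textbf{Mixing measure}]\label{mix}
Let
\[
\cS=\{(A,B)\in\tW\mid AB=C,\ \rank A=r+\kappa,\ \rank B=r+\kappa'\}.
\]
For $w\in\cS$, let $T(w)\subset\cV$ be the image of the differential of $(A,B)\mapsto AB$ at $w$. Let $J(w)$ be the product of the non-zero singular values of this differential. Let $\cT$ be the compact family of all subspaces
\[
\cV\cap(E\otimes\R^N+\R^M\otimes E'),
\]
where $E\supset\col C$ has dimension $r+\kappa$ and $E'\supset\row C$ has dimension $r+\kappa'$. For $0<\ep<1$, define a measure $\rho_\ep$ on $\cT$ by
\begin{equation}\label{rhoeps}
\int G\,d\rho_\ep=L_\ep^{1-m}\int_{\cS\cap W\cap\{\sigma_{r+\kappa}(A)>\ep\}}G(T(w))\frac{\varphi(w)}{J(w)}\vol(dw).
\end{equation}
\end{defi}

Lemma \ref{normal} shows that $\cS$ is a manifold, whose Riemannian volume is denoted by $\vol$. It also shows that $T(w)\in\cT$ and that the members of $\cT$ have dimension $2\lambda$.

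\begin{thm}[\textbf{Main Theorem}]\label{main}
As $\ep\to0$, the measures $\rho_\ep$ converge weakly to a finite measure $\rho$ on $\cT$, and the following statements hold.
\begin{enumerate}
\item For every continuous function $\chi$ on $\cV$ with compact support,
\begin{equation}\label{mainlim}
\lim_{\ep\to0}\frac{1}{\ep^{2\lambda}L_\ep^{m-1}}\int_W\chi\Bigl(\frac{AB-C}{\ep}\Bigr)\varphi(w)dw
=\int_{\cT}\rho(dT)\int_T\chi(\delta)d\delta .
\end{equation}
\item The zeta function satisfies
\[
\lim_{z\downarrow-\lambda}(z+\lambda)^m\zeta(z)=\frac{(2\pi)^\lambda}{2^{m-1}\Gamma(\lambda)}\,\rho(\cT).
\]
\item We have $\rho\ne0$ if and only if some interior point $(A,B)$ of $W$ satisfies
\begin{equation}\label{flat}
AB=C,\qquad\rank A=r+\kappa-m+1,\qquad\rank B=r+\kappa'.
\end{equation}
In the full rank case this always holds, and the support of $\rho$ is all of $\cT$.
\end{enumerate}
\end{thm}

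If $m=1$, then $\rho$ is simply \eqref{rhoeps} without the truncation. Parts 2 and 3 contain the theorem of \cite{H21} for positive true factors. They also give a necessary and sufficient condition for $(\lambda,m)$ to be the RLCT and the multiplicity when $r<H_0$.

To state the statistical consequences, let $\Pi_T$ be the orthogonal projection onto $T$. For $\xi\in\cV$ and a function $G$ on $\cT$, put
\[
Z_\beta(\xi)=\int e^{\beta\|\Pi_T\xi\|^2/2}\rho(dT),\qquad
[G]_\xi=\frac{1}{Z_\beta(\xi)}\int G(T)e^{\beta\|\Pi_T\xi\|^2/2}\rho(dT).
\]

\begin{thm}[\textbf{Limit distributions}]\label{laws}
Assume $\rho\ne0$ and fix $\beta>0$. Let the sample of size $n$ be generated from $C_n=C+\Delta_n/\sqrt n$, where $\Delta_n\to\Delta$ in $\cV$. Let $\xi$ be normal on $\cV$ with mean $\Delta$ and identity covariance. Then, in both LDA and SMF,
\begin{gather*}
nG_n\longrightarrow\frac12\bigl\|[\Pi_T\xi]_\xi-\Delta\bigr\|^2,\\
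\begin{split}
\beta(F_n-nS_n)&-\lambda\log n+(m-1)\log\log n\\
&\longrightarrow-\log\Bigl\{2^{1-m}\Bigl(\frac{2\pi}{\beta}\Bigr)^{\lambda}Z_\beta(\xi)\Bigr\}+\beta(\xi,\Delta)-\frac\beta2\|\Delta\|^2
\end{split}
\end{gather*}
jointly in law. The expectations converge as well.
\end{thm}

The matrix $C_n$ need not be realizable by the model. Let $\mu$ be the measure on $\cV$ given by the right side of \eqref{mainlim}. The proof shows that the posterior of $\delta=\sqrt n(AB-C)$ converges, with all moments, to the probability measure proportional to
\begin{equation}\label{limpost}
\exp\bigl\{\beta(\xi,\delta)-\tfrac\beta2\|\delta\|^2\bigr\}\mu(d\delta).
\end{equation}
Now let $\Delta_n=0$. The singular fluctuation \cite{W09,W10} is $\beta/2$ times the expected functional variance under the limit posterior. Since $\|\cdot\|$ is the Fisher norm, this is
\[
\nu(\beta)=\frac\beta2\,\E\bigl[\tr\mathrm{Cov}(\delta\mid\xi)\bigr],
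\]
with the covariance taken under \eqref{limpost}. Put $g(\beta)=\lim_nn\E[G_n]$.

\begin{thm}[\textbf{Singular fluctuation}]\label{fluct}
In the full rank case,
\begin{equation}\label{nuformula}
\nu(\beta)=\frac12\E\bigl[\,[\|\Pi_T\xi\|^2]_\xi\,\bigr],\qquad
g(\beta)=\lambda+\Bigl(1-\frac1\beta\Bigr)(\nu(\beta)-\lambda).
\end{equation}
Suppose that
\begin{equation}\label{unsat}
H_0<\min\{M,N\}\quad\text{and}\quad H_0<H\leqq M+N-H_0-2 .
\end{equation}
Then $\nu$ increases strictly from $\nu(0+)=\lambda$ to $\nu_\infty=\frac12\E\max_{T\in\cT}\|\Pi_T\xi\|^2$. In particular, $g(\beta)<\lambda$ for $\beta<1$ and $g(\beta)>\lambda$ for $\beta>1$. Moreover,
\begin{equation}\label{gbounds}
\frac12\Bigl(d_0+\frac{\Lambda^2}{M'N'}\Bigr)<g(\beta)<\nu_\infty .
\end{equation}
If \eqref{unsat} fails, then $\nu(\beta)=g(\beta)=\lambda$ for all $\beta$, and $2nG_n$ is asymptotically chi-squared with $2\lambda$ degrees of freedom.
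\end{thm}

The second identity in \eqref{nuformula} is Watanabe's relation \eqref{curve}, which we check directly. For square matrices and one redundant topic, the prior disappears from the answer.

\begin{thm}[\textbf{Phase transition}]\label{square}
In the full rank case, let $M=N>H_0$ and $H=H_0+1$. Then the limit law of $nG_n$ does not depend on the prior. In SMF, and in LDA with $H_0=1$,
\[
2\nu(\beta)=d_0+\E\left[\frac{\int|\Xi u|^2e^{\beta|\Xi u|^2/2}du}{\int e^{\beta|\Xi u|^2/2}du}\right],
\]
where $\Xi$ is an $M'\times M'$ standard normal matrix and $u$ runs over the unit sphere of $\R^{M'}$. In these cases,
\[
\lim_{M'\to\infty}\frac{2g(\beta)-d_0}{M'}=
\begin{cases}0&(0<\beta\leqq1/2),\\(2-1/\beta)^2&(\beta\geqq1/2).\end{cases}
\]
\end{thm}

The coefficient of the model with exactly $H_0$ topics is $d_0/2$. Thus the redundant topic adds $M'/2$ at $\beta=1$, but only $o(M')$ at any $\beta\leqq1/2$.

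\section{Preparations}
The proof of the Main Theorem uses one proposition and three lemmas. The lemmas are proved in Appendix \ref{applem}.

\begin{prop}\label{arith}
Put $e_k=M'+H'-2k+1$. Then $e_k>N'$ for $1\leqq k<\kappa$, and $0<e_k<N'$ for $\kappa<k\leqq s$. If $\kappa\geqq1$, then $e_\kappa\geqq N'$, with equality exactly when $m=2$. Moreover,
\[
\Lambda=M'N'-(M'-\kappa)(N'-\kappa').
\]
\end{prop}

\begin{proof}
The first assertions follow from $f(k)-f(k-1)=N'-e_k$. Next,
\begin{equation}\label{falt}
f(k)=M'N'-(M'-k)(N'-H'+k),
\end{equation}
which proves the identity when $\kappa'=H'-\kappa$. Otherwise $H'-\kappa>N'$. Since $f(\kappa)\leqq f(s)=N's\leqq M'N'$, equation \eqref{falt} forces $\kappa=M'$, and both sides equal $M'N'$.
\end{proof}

The first lemma combines the affine reduction of \cite{H21} with a block elimination of the kind used in \cite{AW}. We also need to keep track of the coordinates in the space of products. Let
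\[
T_0=\cV\cap(\col C\otimes\R^N+\R^M\otimes\row C).
\]

\begin{lem}\label{normal}
There are a linear identification $\cV=\R^{d_0}\times\R^{M'\times N'}$ and an analytic chart $\psi$ of $C+\cV$ at $C$, with $\psi(C+\delta)=\delta+O(\|\delta\|^2)$, such that the following statements hold.
\begin{enumerate}
\item $T_0=\R^{d_0}\times\{0\}$, and the second component is the natural map to $(\R^M/\col C)\otimes(\R^N/\row C)$, written in bases of the two factors.
\item Near each point of $\tW$ with $AB=C$ there are analytic coordinates $(t,h,X,Y)$, with $h\in\R^{d_0}$, $X\in\R^{M'\times H'}$ and $Y\in\R^{H'\times N'}$, such that
\[
\psi(AB)=(h,XY).
\]
Where $AB=C$, we have $\rank A=r+\rank X$ and $\rank B=r+\rank Y$. On compact sets, $\sigma_{r+\kappa}(A)$ is comparable to $\sigma_\kappa(X)$, with the convention $\sigma_0=1$.
\item The set $\cS^\circ=\{XY=0,\ \rank X=\kappa,\ \rank Y=\kappa'\}$ is a manifold of codimension $\Lambda$. On it, the differential of $XY$ has the $\Lambda$-dimensional image
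\[
T^\circ(X,Y)=\col X\otimes\R^{N'}+\R^{M'}\otimes\row Y .
\]
The set $\cS$ is a manifold of codimension $2\lambda$, and $T(w)=\R^{d_0}\times T^\circ(X,Y)\in\cT$. The family $\cT$ is a single orbit of $O(M')\times O(N')$ acting on the second component.
\end{enumerate}
\end{lem}

The second lemma is the usual computation in a tubular neighborhood.

\begin{lem}\label{clean}
Let $\Psi$ be a smooth map from an open subset of a Euclidean space to a Euclidean space. Suppose that $\Psi$ vanishes on a submanifold $\mathcal M$ of codimension $c$, and that $d\Psi$ has rank $c$ along $\mathcal M$. With $T(w)$ and $J(w)$ defined from $d\Psi_w$ as in Definition \ref{mix}, define a measure $\omega$ by
\[
\int F\,d\omega=\int_{\mathcal M}\frac{\vol(dw)}{J(w)}\int_{T(w)}F(w,\delta)d\delta .
\]
Then each point of $\mathcal M$ has a neighborhood $O$ such that
\[
\ep^{-c}\int F(w,\Psi(w)/\ep)dw\longrightarrow\int F\,d\omega
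\]
for all continuous $F$ with compact support in $\{w\in O\}$. Consequently, under changes of coordinates, $\omega$ transforms like $dw$ in the first variable and by the differential at the origin in the second.
\end{lem}

We write $\omega$ for this measure when $\Psi=AB-C$ and $\mathcal M=\cS$, and $\omega^\circ$ when $\Psi=XY$ and $\mathcal M=\cS^\circ$. The third lemma extends the convergence across the singular points.

\begin{lem}\label{core}
There is a locally finite measure $\omega_*$ on quadruples $(X,Y,S,T^\circ)$, where $S\in\R^{M'\times N'}$ and $T^\circ$ is a $\Lambda$-dimensional subspace of $\R^{M'\times N'}$, such that
\begin{gather}
\ep^{-\Lambda}L_\ep^{1-m}\int F(X,Y,XY/\ep)dXdY\longrightarrow\int F\,d\omega_*,\label{core1}\\
L_\ep^{1-m}\int_{\sigma_\kappa(X)>c\ep}F(X,Y,S)\,G(T^\circ(X,Y))\,d\omega^\circ\longrightarrow\int FG\,d\omega_*\label{core2}
\end{gather}
for every continuous $F$ with compact support, every continuous $G$ and every $c>0$. It has the following properties.
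\begin{enumerate}
\item It is invariant under $O(M')\times O(N')$.
\item It is carried by the quadruples with $XY=0$, $\rank X=\kappa-m+1$ and $\rank Y=\kappa'$. For each such $(X,Y)$, every neighborhood of $(X,Y,0)$ has positive mass.
\item If $H'=1$ and $M'=N'\geqq1$, its $S$-marginal is a multiple of the image $\varrho$ of $du\,d\eta$ under $(u,\eta)\mapsto u\eta^\top$. Here $u$ is a unit vector and $\eta\in\R^{M'}$.
\end{enumerate}
\end{lem}

\section{Proof of the Main Theorem}
We first describe the argument, whose details are in Appendix \ref{appmain}.

\begin{proof}[Sketch of Proof of Theorem \ref{main}]
A partition of unity and Lemma \ref{normal} reduce the integral in \eqref{mainlim} to integrals for the map $(h,XY)$. The variable $h$ contributes $\ep^{d_0}$, and Lemma \ref{core} handles $XY$. This gives a limit on $\tW$, where signs are unrestricted. The symmetry $(A,B)\mapsto(AP,P^{-1}B)$ shows that the limit puts no mass on the boundary of $W$, so we can restrict it to $W$. Comparing \eqref{core1} with \eqref{core2} identifies the result with the mixture defined by $\rho$.
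\end{proof}

Next we derive the three statistical theorems.

\begin{proof}[Proof of Theorem \ref{laws}]
Below, $c_1,c_2,\dots$ are positive constants and $n$ is large. Let $\mu_n$ be the prior law of $\delta=\sqrt n(AB-C)$, multiplied by $n^\lambda(\frac12\log n)^{1-m}$. By \eqref{mainlim}, $\mu_n\to\mu$ vaguely. The same formula bounds the prior mass of $\{\|AB-C\|\leqq\ep\}$ by a constant times $\ep^{2\lambda}\max\{1,L_\ep\}^{m-1}$ for all $\ep>0$. Since $\rho\neq0$, we obtain
\begin{equation}\label{growth}
\mu_n(\|\delta\|\leqq1)\geqq c_1,\qquad\mu_n(\|\delta\|\leqq R)\leqq c_2R^{2\lambda}\quad(R\geqq1).
\end{equation}

\emph{The likelihood.} Let $\ell_n(\delta)$ be the log likelihood ratio of $C+\delta/\sqrt n$ to $C$, and let $(\xi_n,\delta)$ be its linear part at $\delta=0$. In SMF, $\ell_n(\delta)=(\xi_n,\delta)-\frac12\|\delta\|^2$, and we let $\mathcal A_n$ be the sure event. In LDA, with counts $n_{ij}$,
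\[
\ell_n(\delta)=\sum_{i,j}n_{ij}\log\Bigl(1+\frac{\delta_{ij}}{\sqrt n\,c_{ij}}\Bigr),\qquad
(\xi_n,\delta)=\sum_{i,j}\frac{n_{ij}-nq_jc_{ij}}{\sqrt n\,c_{ij}}\delta_{ij}.
\]
Here we let $\mathcal A_n$ be the event that $|n_{ij}-nq_jc_{ij}|\leqq n^{3/4}$ for all $i,j$. By Hoeffding's inequality, its complement has probability $O(e^{-c_3\sqrt n})$.

In both models, $\xi_n\to\xi$ in law and every moment of $\xi_n$ is bounded. On $\mathcal A_n$,
\begin{equation}\label{lan}
\ell_n(\delta)=(\xi_n,\delta)-\tfrac12\|\delta\|^2+o(1),\qquad
\ell_n(\delta)\leqq(\xi_n,\delta)-c_4\|\delta\|^2 .
\end{equation}
The first relation is uniform for bounded $\delta$. The second holds on the whole support of $\mu_n$, because $x-\log(1+x)$ is at least a constant times $x^2$ for $-1\leqq x\leqq1/\min c_{ij}$.

\emph{The posterior.} By Skorokhod's representation, we may assume that almost surely $\xi_n\to\xi$ and $\mathcal A_n$ holds for all large $n$. Vague convergence, \eqref{growth} and \eqref{lan} give
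\[
\int\chi(\delta)e^{\beta\ell_n(\delta)}\mu_n(d\delta)\longrightarrow\int\chi(\delta)e^{\beta(\xi,\delta)-\beta\|\delta\|^2/2}\mu(d\delta)
\]
for every continuous $\chi$ of polynomial growth. On each $T\in\cT$, the integral on the right is Gaussian. For $\chi=1$ the limit is therefore $(2\pi/\beta)^\lambda Z_\beta(\xi)$, and $\langle\delta\rangle_n\to[\Pi_T\xi]_\xi$. The limit law of $F_n$ follows from the identity
\[
\beta(F_n-nS_n)=\lambda\log n-(m-1)\log\bigl(\tfrac12\log n\bigr)-\log\int e^{\beta\ell_n}d\mu_n+\beta\ell_n(\Delta_n).
\]

On $\mathcal A_n$, \eqref{growth} and \eqref{lan} also give
\begin{equation}\label{ui1}
c_5e^{-\beta\|\xi_n\|}\leqq\int e^{\beta\ell_n}d\mu_n\leqq c_6e^{c_6\|\xi_n\|^2}.
\end{equation}
Take $R=c_7(1+\|\xi_n\|)$ with $c_7$ large. For $\|\delta\|>R$ we have $\ell_n(\delta)\leqq-c_4\|\delta\|^2/2$. The integral of $\|\delta\|^2e^{\beta\ell_n}$ over this region is thus $O(e^{-\beta c_4R^2/4})$. Dividing by the lower bound in \eqref{ui1}, we get
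\begin{equation}\label{ui2}
\langle\|\delta\|^2\rangle_n\leqq c_8(1+\|\xi_n\|)^2\quad\text{on }\mathcal A_n .
\end{equation}

\emph{The generalization error.} Put $\gamma=AB-C_n=(\delta-\Delta_n)/\sqrt n$. In LDA, the predictive distribution has the matrix $C_n+\langle\gamma\rangle_n$. On $\mathcal A_n$ we have $\|\xi_n\|=O(n^{1/4})$, so $\langle\gamma\rangle_n=O(n^{-1/4})$ by \eqref{ui2}. Hence $G_n=(\frac12+o(1))\|\langle\gamma\rangle_n\|^2$ uniformly on $\mathcal A_n$.

In SMF, let $x$ be a standard normal matrix and put $Q=\langle\exp\{\tr(\gamma^\top x)-\|\gamma\|^2/2\}\rangle_n$. Then $G_n=\E_x[Q-1-\log Q]$. Since $\gamma$ is bounded, $1/Q$ is bounded in every $L^k$, and
\[
Q-1=\tr(\langle\gamma\rangle_n^\top x)+O(\langle\|\gamma\|^2\rangle_n)
\]
in every $L^k$, $k<\infty$. Taylor's formula yields $G_n=\frac12\|\langle\gamma\rangle_n\|^2+O(\langle\|\gamma\|^2\rangle_n^{3/2})$. The limit law of $nG_n$ follows in both models.

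\emph{The expectations.} On $\mathcal A_n$, \eqref{ui1} and \eqref{ui2} bound $nG_n$ and the centered free energy by a polynomial in $\|\xi_n\|$. This gives uniform integrability there. In LDA the likelihood is at most one, and all $(AB)_{ij}$ are bounded below on a set of positive prior mass. Hence $F_n$, $nS_n$ and $G_n$ are $O(n)$ for every sample, and the complement of $\mathcal A_n$ contributes $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fluct}]
Under \eqref{limpost}, $\delta$ is obtained by drawing $T$ according to $[\cdot]_\xi$, and then a normal vector with mean $\Pi_T\xi$ and covariance $\Pi_T/\beta$. Put $\bar\delta(\xi)=[\Pi_T\xi]_\xi$. Then
\begin{equation}\label{totalvar}
\tr\mathrm{Cov}(\delta\mid\xi)=\frac{2\lambda}{\beta}+[\|\Pi_T\xi\|^2]_\xi-\|\bar\delta\|^2 .
\end{equation}
Differentiation of \eqref{limpost} gives $\operatorname{div}\bar\delta=\beta\tr\mathrm{Cov}(\delta\mid\xi)$. By Gaussian integration by parts \cite{Stein},
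\[
2\nu=\E[\operatorname{div}\bar\delta]=\E[(\bar\delta,\xi)]=\E\bigl[\,[\|\Pi_T\xi\|^2]_\xi\,\bigr].
\]
Theorem \ref{laws} gives $2g=\E\|\bar\delta\|^2$. The expectation of \eqref{totalvar} now reads $\nu/\beta=\lambda/\beta+\nu-g$, and \eqref{nuformula} is proved.

By the definition of $f$, $\Lambda>0$ holds exactly when $M'N'H'>0$. By \eqref{falt}, $\Lambda<M'N'$ holds exactly when $M',N'\geqq1$ and $H'\leqq M'+N'-2$. Thus \eqref{unsat} is equivalent to $0<\Lambda<M'N'$. If it fails, then $\cT=\{T_0\}$ or $\cT=\{\cV\}$, and the last assertion follows.

Assume \eqref{unsat}. The group $O(M')\times O(N')$ acts irreducibly on $\R^{M'\times N'}$, so $\cT$ has more than one member. Therefore, for almost every $\xi$, the continuous function $T\mapsto\|\Pi_T\xi\|^2$ is not constant on the support of $\rho$. The $\beta$-derivative of $[\|\Pi_T\xi\|^2]_\xi$ is half of the variance of this function, and so it is positive. As $\beta\to0$, $[\|\Pi_T\xi\|^2]_\xi$ tends to the average with respect to $\rho$, whose expectation is $2\lambda$. As $\beta\to\infty$, it tends to the maximum over $\cT$. Since it is bounded by $\|\xi\|^2$, the assertions on $\nu$ follow. They also give $g=\nu-(\nu-\lambda)/\beta<\nu_\infty$.

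Finally, write $\xi=\xi_0+\xi_1$ with $\xi_0\in T_0$ and $\xi_1\perp T_0$. Every $T$ contains $T_0$, so $\bar\delta=\xi_0+\bar\delta_1$ with $\bar\delta_1\perp T_0$. We have $\E[(\bar\delta_1,\xi_1)]=2\nu-d_0>\Lambda$ and $\E\|\xi_1\|^2=M'N'$. The Cauchy--Schwarz inequality gives $2g-d_0=\E\|\bar\delta_1\|^2>\Lambda^2/(M'N')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{square}]
Here $H'=\kappa=1$, $\kappa'=0$, $m=2$ and $\Lambda=M'$. By Lemma \ref{core}, $\omega_*$ is carried by $X=Y=0$ and has $S$-marginal proportional to $\varrho$. Hence \eqref{Omega} in Appendix \ref{appmain} shows that $\mu$ is a multiple of $dh\otimes\varrho$. Only the multiple depends on the prior, and it cancels from \eqref{limpost}.

For invertible $P$ and $P'$, the map $S\mapsto PSP'$ multiplies $\varrho$ by a constant. This is clear for $P'$. For $P$, write $Pu\eta^\top=u'\eta'^\top$ with $u'=Pu/|Pu|$ and $\eta'=|Pu|\eta$. Then $du'=|\det P||Pu|^{-M'}du$ and $d\eta'=|Pu|^{M'}d\eta$, so the factors $|Pu|$ cancel.

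In SMF, and in LDA with $H_0=1$, the inner product of $\cV$ is a tensor product of two inner products. The same is then true of $\cV/T_0$. Consequently, $\mu$ is a multiple of $dh\otimes\varrho$ also in orthonormal coordinates adapted to $T_0\oplus T_0^\perp$. This is the uniform mixture of the Lebesgue measures on $T_0\oplus(u\otimes\R^{M'})$. The proof of \eqref{nuformula} applies to this mixture and gives the formula for $\nu$.

For the limit we use the following case of \cite[Theorem 6]{GM}. Let $D_k$ be real symmetric $k\times k$ matrices whose spectral distributions converge to the Marchenko--Pastur law on $[0,4]$ and whose extreme eigenvalues converge to $0$ and $4$. Then, with $du$ normalized, $k^{-1}\log\int\exp(k\theta\,u^\top D_ku)du$ converges for $\theta>0$. The derivative of the limit is $1/(1-2\theta)$ for $\theta\leqq1/4$, and $4-1/(2\theta)$ for $\theta\geqq1/4$.

The matrices $\Xi^\top\Xi/M'$ satisfy these hypotheses almost surely \cite{BS}, and their norms are bounded in $L^2$. The functions of $\theta$ above are convex, so their derivatives converge. Taking $\theta=\beta/2$ and expectations, we obtain
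\[
\frac{2\nu-d_0}{M'}\longrightarrow
\begin{cases}1/(1-\beta)&(\beta\leqq1/2),\\4-1/\beta&(\beta\geqq1/2).\end{cases}
\]
Substitution into \eqref{nuformula}, with $2\lambda=d_0+M'$, completes the proof.
\end{proof}

For completeness, we note that Lemma \ref{normal} also recovers \eqref{HWbound} when the Main Theorem gives $\rho=0$. Similar local arguments appear in \cite{HME,Tre}.

\begin{rem}
Let $H_0\leqq\min\{M,N\}$, as holds for a minimal factorization. Let $\lambda_0$ be the number $\lambda$ computed with $H_0$ in place of $r$. Then the RLCT is at most $\lambda_0$, and $\lambda_0$ is at most \eqref{HWbound}.
\end{rem}

\begin{proof}
Split one true topic into $H-H_0+1$ copies with equal weights. This gives an interior point of $W$ whose factors have ranks $a,b\leqq H_0$, and $a+b\leqq H_0+r$ by Sylvester's inequality. For $a-r\leqq k\leqq\min\{M-r,H-b\}$, the manifold $\{h=0,\ XY=0,\ \rank X=k\}$ passes arbitrarily close to this point. Its codimension is $MN-N-(M-r-k)(N-H+k)$. Half of this number bounds the RLCT, because $K$ is locally at most a constant times the squared distance to the manifold.

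By \eqref{falt}, $2\lambda_0=MN-N-(M-H_0-k_0)(N-H+k_0)$ for some $0\leqq k_0\leqq\min\{M,H\}-H_0$, and the product is non-negative. If it is positive, take $k=\max\{k_0,a-r\}$. If it is zero, take $k=\min\{M-r,H-b\}$. In both cases the codimension is at most $2\lambda_0$. The second claim follows from
\[
2\lambda_0\leqq M-1+(H_0-1)(M+N-1-H_0)+(H-H_0)(\min\{M,N\}-H_0).\qedhere
\]
\end{proof}

\section{Discussion}
We examine the sharpness of \eqref{gbounds}, compute $\rho$ in an example, and comment on the scope and the method.

\subsection{Tightness of the Bounds}
Assume \eqref{unsat}. By \eqref{nuformula}, $g(\beta)\to\nu_\infty$ as $\beta\to\infty$. Thus the upper bound in \eqref{gbounds} is always sharp.

As $\beta\to0$, $\bar\delta(\xi)$ tends to $\bar\Pi\xi$, where $\bar\Pi$ is the $\rho$-average of $\Pi_T$. Take $H_0=1$, $c_{ij}=1/M$, $q_j=1/N$ and the uniform prior. Then $\bar\Pi$ commutes with all permutations of words and of documents. These act irreducibly on $T_0^\perp$, the space of matrices with zero row and column sums. Hence the symmetric operator $\bar\Pi$ is scalar there, and its trace shows that the scalar is $\Lambda/(M'N')$. Therefore $g(0+)$ equals the lower bound in \eqref{gbounds}. For $M=N=1001$ and $H=3$, for instance, $g(1)=\lambda=1499.5$, whereas $g(0+)<502$.

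This gain concerns topics that are exactly redundant. When $\Delta\ne0$, the limit as $\beta\to0$ of the expected error in Theorem \ref{laws} has the additional term $\frac12\|\Delta-\bar\Pi\Delta\|^2$. A small $\beta$ therefore also suppresses weak topics that are really present.

\subsection{Application to Two Topics}
Consider LDA with $H_0=1$, $H=2$ and the uniform prior, and let $c$ be the common column of $C$. Let $a_1,a_2$ be the topics and let $b_j$ be the weight of $a_1$ in document $j$. Put
\[
x=a_1-a_2,\qquad\bar b=\sum_jq_jb_j,\qquad y_j=b_j-\bar b,\qquad h=a_2+\bar bx-c .
\]
Then $AB-C=h\mathbf 1^\top+xy^\top$. Give $h$ and $x$ the norm $(\sum_ix_i^2/c_i)^{1/2}$, and give $y$ the norm $(\sum_jq_jy_j^2)^{1/2}$. The prior becomes $c_0\,dh\,dx\,d\bar b\,dy$, where
\[
c_0=((M-1)!)^2\prod_ic_i\prod_jq_j^{-1/2}.
\]

If $M\geqq N$, then $\cS=\{h=0,\ y=0,\ x\ne0\}$ and $J=|x|^{N-1}$ in these coordinates. The space $T(w)$ depends only on $u=x/|x|$. If $M<N$, then $\cS=\{h=0,\ x=0,\ y\neq0\}$ and $J=|y|^{M-1}$, and $T(w)$ depends only on $v=y/|y|$. Integrating over $\bar b$ and the radius, we find that $\rho$ is the image of
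\[
\begin{cases}
\displaystyle c_0\Bigl(\int_0^{R(u)}\!\!\int_0^{R(-u)}(t+t')^{M-N-2}dt'\,dt\Bigr)du&(M>N),\\[3mm]
c_0\,du&(M=N),\\[1mm]
\displaystyle\frac{c_0\,(\max_jv_j-\min_jv_j)^{M-N}}{(N-M)(N-M+1)}\,dv&(M<N).
\end{cases}
\]
Here $R(u)=\max\{t\mid c+tu\geqq0\}$, and $du,dv$ are the surface measures of the unit spheres. The vector $\xi_n$ in the proof of Theorem \ref{laws} does not depend on $H$. Thus these formulas give the null distribution of the Bayes factor of two topics against one, including the term of order one that criteria based on the RLCT \cite{DP} leave undetermined.

\subsection{Robustness of the Result for Other Distributions}
The proof of the Main Theorem works for any inner product on $\cV$. It therefore also covers the Poisson, exponential and Bernoulli observations and the Markov chain regression discussed in \cite{HW}, each with its own Fisher norm. The pair $(\lambda,m)$ is common to all of them. The observation model enters only through $J$ and the projections $\Pi_T$.

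\subsection{Novelty of Proof}
The value of $(\lambda,m)$ is due to \cite{AW,H21}. Its interpretation as a codimension is in \cite{LR,Tre}, and singular value coordinates are used in \cite{Tre} to estimate the volume up to constant factors. The scaling in Theorem \ref{laws} follows \cite{WA}.

The new steps are the convergence of the rescaled measure itself, including the logarithmic case, and its restriction to the simplices. They show that the limit posterior is a mixture of normal distributions of one common dimension. The difference $\nu-\lambda$ is then $\beta/2$ times the expected variance between the components, which explains its sign.

\section{Conclusion}
We determined the leading term of the zeta function of LDA and SMF as a measure, for every positive true factorization of full rank and every $H\geqq H_0$. It gives the limit distributions of the free energy and the generalization error, and the singular fluctuation, at every temperature. Under \eqref{unsat}, every $\beta<1$ improves on the learning curve $\lambda/n$.

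Our theorems do not cover unbounded priors or true matrices with zero entries. When $r<H_0$ and no interior point satisfies \eqref{flat}, they show that the leading term is of smaller order but do not identify it.

\appendix
\section{Proof of Main Theorem}\label{appmain}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the limit on $\tW$.} We claim that there is a locally finite measure $\Omega$ on $\tW\times\cV\times\cT$ such that
\begin{gather}
\ep^{-2\lambda}L_\ep^{1-m}\int_{\tW}F\Bigl(w,\frac{AB-C}{\ep}\Bigr)dw\longrightarrow\int F\,d\Omega,\label{A1}\\
L_\ep^{1-m}\int_{\sigma_{r+\kappa}(A)>\ep}F(w,\delta)G(T(w))\,d\omega\longrightarrow\int FG\,d\Omega\label{A2}
\end{gather}
for all continuous $F$ with compact support and all continuous $G$. We may assume $F,G\geqq0$.

If $AB\ne C$ on the support of $F$, both left sides vanish for small $\ep$. By a partition of unity, we may therefore suppose that the support lies over one chart of Lemma \ref{normal}. Write $dw=j(t,h,X,Y)\,dt\,dh\,dX\,dY$, and put
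\[
F^\circ(X,Y,S)=\iint F\bigl(w(t,0,X,Y),(h,S)\bigr)\,j(t,0,X,Y)\,dt\,dh .
\]
This function is continuous with compact support.

In \eqref{A1}, replace $h$ by $\ep h$, which produces the factor $\ep^{d_0}$. The new integrand vanishes unless $(t,h,X,Y,XY/\ep)$ lies in a fixed bounded set. On that set,
\[
\frac{AB-C}{\ep}=\Bigl(h,\frac{XY}{\ep}\Bigr)+O(\ep).
\]
By uniform continuity, the integrand differs by a uniform $o(1)$ from the integrand of $F^\circ(X,Y,XY/\ep)$. By \eqref{core1}, the set in question has volume $O(\ep^\Lambda L_\ep^{m-1})$. Hence the left side of \eqref{A1} tends to $\int F^\circ d\omega_*$.

For \eqref{A2}, Lemma \ref{clean} shows that $\omega=j(t,0,X,Y)\,dt\,dh\,d\omega^\circ$ in the chart, where $\delta=(h,S)$. By Lemma \ref{normal}, the domain of integration lies between two domains of the form $\{\sigma_\kappa(X)>c\ep\}$. So \eqref{core2} gives the limit $\int F^\circ G\,d\omega_*$. The claim follows, and in each chart
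\begin{equation}\label{Omega}
d\Omega=j(t,0,X,Y)\,dt\,dh\,d\omega_*,
\end{equation}
where $w=w(t,0,X,Y)$, $\delta=(h,S)$ and $T=\R^{d_0}\times T^\circ$. These expressions agree on overlaps, because the left side of \eqref{A2} does not depend on the chart.

\emph{Step 2: the boundary has no mass.} Let $\mathcal Z$ be the set of $w\in\tW$ that have a zero entry. We show that $\Omega(w\in\mathcal Z)=0$. For $H=1$ this is clear, since $C$ is positive and $\Omega$ is carried by $\{AB=C\}$.

For $H\geqq2$, let $\mathcal G$ be the group of invertible $H\times H$ matrices with column sums one. It is open in an affine space, and we give it Lebesgue measure. For $P\in\mathcal G$, the map $w\mapsto wP:=(AP,P^{-1}B)$ is an affine bijection of $\tW$ which preserves $AB$. By \eqref{A1}, it multiplies the $(w,\delta)$-marginal of $\Omega$ by a positive constant.

Fix $w$ with $AB=C$. No row of $A$ is zero, so $(AP)_{ik}$ is a non-zero polynomial on $\mathcal G$. The columns of $B$ have sum one, so $(PB)_{kj}$ is also a non-zero polynomial on $\mathcal G$. Inversion preserves null sets, hence $\{P\mid wP\in\mathcal Z\}$ is null. By Fubini's theorem, $\Omega(wP\in\mathcal Z)=0$ for almost every $P$. The previous paragraph then gives $\Omega(w\in\mathcal Z)=0$.

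\emph{Step 3: convergence of $\rho_\ep$, and part 1.} Extend $\varphi$ by zero outside $W$. It is bounded, and its discontinuities lie in $\mathcal Z$. By Step 2 and approximation from above and below, \eqref{A1} and \eqref{A2} hold for $F(w,\delta)=\varphi(w)\chi(\delta)$.

Choose a radial continuous function $\chi_0\geqq0$ on $\cV$, with compact support and $\chi_0(0)>0$, whose integral over each $2\lambda$-dimensional subspace is one. By \eqref{rhoeps} and \eqref{A2},
\begin{equation}\label{rhodef}
\int G\,d\rho_\ep\longrightarrow\int\varphi(w)\chi_0(\delta)G(T)\,d\Omega=:\int G\,d\rho .
\end{equation}
This is the weak convergence to a finite measure.

For general $\chi$, put $G_\chi(T)=\int_T\chi\,d\delta$, which is continuous in $T$. The integral $\int G_\chi d\rho_\ep$ is the left side of \eqref{A2} with $F=\varphi\chi$ and $G=1$. Hence $\int G_\chi d\rho=\int\varphi\chi\,d\Omega$, and \eqref{A1} gives \eqref{mainlim}.

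\emph{Step 4: part 2.} Let $v(t)$ be the prior mass of $\{K\leqq t\}$. As $t\to0$, this set lies between two sets of the form $\{\|AB-C\|\leqq(1+o(1))\sqrt{2t}\}$. Spheres centered at the origin are null for the limit measure in \eqref{mainlim}. Taking $\ep=\sqrt t$, we obtain
\[
v(t)=\Bigl(\frac{(2\pi)^\lambda\rho(\cT)}{2^{m-1}\Gamma(\lambda+1)}+o(1)\Bigr)t^\lambda\Bigl(\log\frac1t\Bigr)^{m-1}.
\]
For $-\lambda<z<0$ we have $\zeta(z)=-z\int_0^\infty t^{z-1}v(t)dt$. Since $m\leqq2$,
\[
\int_0^1t^{z+\lambda-1}\Bigl(\log\frac1t\Bigr)^{m-1}dt=(z+\lambda)^{-m},
\]
and part 2 follows.

\emph{Step 5: part 3.} By \eqref{Omega} and Lemma \ref{core}, the measure $\chi_0\Omega$ is carried by the points $w$ satisfying \eqref{flat}. It gives positive mass to every neighborhood of each such point. The criterion for $\rho\ne0$ now follows from \eqref{rhodef}, Step 2 and the positivity of $\varphi$ in the interior.

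Suppose $r=H_0$. Splitting one true topic into $H-H_0+1$ copies with equal weights gives an interior point with $\rank A=\rank B=r$. There $X=0$ and $Y=0$. By \eqref{Omega} and \eqref{rhodef}, $\rho$ dominates a positive multiple of the $T$-marginal of $\omega_*$ restricted to a small ball around $(X,Y,S)=0$. This marginal is non-zero by property 2 of Lemma \ref{core}, because the pairs $(X,Y)$ described there form a non-empty cone. It is invariant under $O(M')\times O(N')$, which is transitive on $\cT$. Its support is therefore $\cT$.
\end{proof}

\section{Proof of Lemmas}\label{applem}

\begin{proof}[Proof of Lemma \ref{normal}]
In each of $\R^M$, $\R^H$ and $\R^N$, choose linear coordinates whose last member is the sum of the entries. The points of $\tW$ then take the form
\[
A=\begin{pmatrix}U&a\\0&1\end{pmatrix},\qquad
B=\begin{pmatrix}V&b\\0&1\end{pmatrix},\qquad
AB=\begin{pmatrix}P&c\\0&1\end{pmatrix},
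\]
with $U,V,a,b$ unrestricted, $P=UV$ and $c=Ub+a$. We can choose the coordinates of $\R^M$ and $\R^N$ so that $C$ corresponds to $P=\mathrm{diag}(I_{r-1},0)$ and $c=0$.

Split $U$, $V$ and $P$ into blocks after the first $r-1$ rows and columns, and define
\[
\psi=(h,\ P_{22}-P_{21}P_{11}^{-1}P_{12}),\qquad h=(P_{11}-I,P_{12},P_{21},c).
\]
The dimension of $h$ is $(M-1)N-M'N'=d_0$. We identify $\cV$ with $\R^{d_0}\times\R^{M'\times N'}$ by the linear part $(h,P_{22})$ of $\psi$. This proves part 1.

At a point with $AB=C$, we have $P_{11}=I$, so the first $r-1$ rows of $U$ are independent. After permuting the first $H-1$ coordinates of $\R^H$, the block $U_{11}$ is invertible. Put
\[
t=(U_{11},U_{12},V_{21},b),\qquad X=U_{22}-U_{21}U_{11}^{-1}U_{12},\qquad Y=V_{22}-V_{21}P_{11}^{-1}P_{12}.
\]
Multiplying $P=UV$ on the left by $(-U_{21}U_{11}^{-1},\ I)$ gives
\[
P_{21}-U_{21}U_{11}^{-1}P_{11}=XV_{21},\qquad P_{22}-U_{21}U_{11}^{-1}P_{12}=XV_{22}.
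\]
Hence $P_{22}-P_{21}P_{11}^{-1}P_{12}=XY$. The original variables are recovered analytically from $(t,h,X,Y)$ by
\begin{align*}
V_{22}&=Y+V_{21}P_{11}^{-1}P_{12},&V_{1k}&=U_{11}^{-1}(P_{1k}-U_{12}V_{2k})\quad(k=1,2),\\
U_{21}&=(P_{21}-XV_{21})P_{11}^{-1}U_{11},&U_{22}&=X+U_{21}U_{11}^{-1}U_{12},\qquad a=c-Ub .
\end{align*}
The numbers of variables agree, so $(t,h,X,Y)$ is a coordinate system.

Block elimination writes $A$ as $\mathrm{diag}(I_r,X)$ multiplied on both sides by invertible matrices that depend continuously on $w$. This gives the assertions on the rank and the singular values of $A$. Where $h=0$,
\[
\begin{pmatrix}U_{11}&U_{12}\\0&I\end{pmatrix}V=\begin{pmatrix}I&0\\V_{21}&Y\end{pmatrix},
\]
so $\rank B=r+\rank Y$. This proves part 2.

The matrices $X$ of rank $\kappa$ form a manifold of codimension $(M'-\kappa)(H'-\kappa)$. For each of them, $XY=0$ imposes $\kappa N'$ independent linear conditions on $Y$, and $\kappa'$ is the largest rank of a solution. Hence $\cS^\circ$ is a manifold of codimension $f(\kappa)=\Lambda$. The image of $(\dot X,\dot Y)\mapsto X\dot Y+\dot XY$ is $T^\circ(X,Y)$, which has dimension $\Lambda$ by Proposition \ref{arith}. By part 1, $\cT$ consists of the spaces
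\[
\R^{d_0}\times(E_1\otimes\R^{N'}+\R^{M'}\otimes E_2),\qquad\dim E_1=\kappa,\quad\dim E_2=\kappa'.
\]
The remaining assertions follow from this description and part 2.
\end{proof}

\begin{proof}[Proof of Lemma \ref{clean}]
The kernel of $d\Psi_w$ is the tangent space of $\mathcal M$. Thus $d\Psi_w$ maps the normal space isomorphically onto $T(w)$, with Jacobian $J(w)$. In a small tubular neighborhood, write a point as $w+\ep v$ with $w\in\mathcal M$ and $v$ normal at $w$. There $|\Psi(w+\ep v)|$ is at least a constant times $\ep|v|$, so $v$ is bounded on the support of the integrand. The volume element is $\ep^c(1+o(1))\vol(dw)dv$, and $\Psi(w+\ep v)/\ep\to d\Psi_wv$. Dominated convergence proves the limit. The limit characterizes $\omega$, which gives the transformation rule.
\end{proof}

\begin{proof}[Proof of Lemma \ref{core}]
Empty sums are zero and empty products are one. Write
\[
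X=\sum_{k=1}^s\sigma_ku_kv_k^\top,\qquad Y=\sum_{k=1}^{H'}v_ky_k^\top,
\]
where $u=(u_k)$ and $v=(v_k)$ are orthonormal bases of $\R^{M'}$ and $\R^{H'}$, and $y_k\in\R^{N'}$. For a finite list $\sigma$ of positive numbers, put
\[
D(\sigma)=\prod_k\sigma_k^{|M'-H'|}\prod_{k<l}(\sigma_k^2-\sigma_l^2)_+ .
\]
By the Jacobian formula for the singular value decomposition \cite{Muir}, $dX\,dY$ is the image of $D(\sigma)\,d\sigma\,dy\,du\,dv$, where $du$ and $dv$ are suitably scaled Haar measures.

\emph{Rescaling.} Substitute
\[
y_k=\ep\eta_k/\sigma_k\quad(k\leqq\kappa),\qquad\sigma_l=\ep\tau_l\quad(\kappa<l\leqq s).
\]
From now on $\sigma=(\sigma_1,\dots,\sigma_\kappa)$ and $y=(y_{\kappa+1},\dots,y_{H'})$. The matrices $X$, $Y$ and $XY/\ep$ become
\begin{gather*}
X_\ep=\sum_{k\leqq\kappa}\sigma_ku_kv_k^\top+\ep\sum_{\kappa<l\leqq s}\tau_lu_lv_l^\top,\qquad
Y_\ep=\sum_{k\leqq\kappa}\frac{\ep}{\sigma_k}v_k\eta_k^\top+\sum_{l>\kappa}v_ly_l^\top,\\
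S=\sum_{k\leqq\kappa}u_k\eta_k^\top+\sum_{\kappa<l\leqq s}\tau_lu_ly_l^\top .
\end{gather*}
The substitution produces $\ep$ to the power $\kappa N'+(s-\kappa)(s-\kappa+|M'-H'|)=\Lambda$. Therefore
\begin{equation}\label{scaled}
\ep^{-\Lambda}\int F(X,Y,XY/\ep)dXdY=\int F(X_\ep,Y_\ep,S)\,D_\ep\,d\sigma\,d\tau\,d\eta\,dy\,du\,dv,
\end{equation}
where
\[
D_\ep=D(\sigma)D(\tau)\prod_{k\leqq\kappa}\sigma_k^{-N'}\prod_{k\leqq\kappa<l\leqq s}(\sigma_k^2-\ep^2\tau_l^2)_+ .
\]
Bounding each difference of squares by its first term, we have
\begin{equation}\label{dom}
D_\ep\leqq D_0\leqq\prod_{k\leqq\kappa}\sigma_k^{e_k-N'-1}\prod_{\kappa<l\leqq s}\tau_l^{e_l-1}.
\end{equation}

On the support of the integrand, the quantities $\sigma_k$, $|\eta_k|$, $\ep|\eta_k|/\sigma_k$, $|y_l|$ and $\tau_l|y_l|$ are all at most a constant $R\geqq1$. For $\kappa<l\leqq s$, the integral of $\tau_l^{e_l-1}$ over $\{|y_l|\leqq R,\ \tau_l|y_l|\leqq R\}$ is finite, because $0<e_l<N'$. By Proposition \ref{arith}, each factor $\sigma_k^{e_k-N'-1}$ is integrable on $(0,R)$, with one exception: if $m=2$, the factor with $k=\kappa$ is $1/\sigma_\kappa$.

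\emph{Identification of $\omega^\circ$.} If $F$ is supported over a small neighborhood of a point of $\cS^\circ$, then $\sigma_\kappa$ is bounded below. Dominated convergence then applies to \eqref{scaled} for either value of $m$. Moreover, $(X_0,Y_0)\in\cS^\circ$ almost everywhere. Comparison with Lemma \ref{clean} shows that $\omega^\circ$ is the image of
\begin{equation}\label{param}
D_0\,d\sigma\,d\tau\,d\eta\,dy\,du\,dv
\end{equation}
under $(X_0,Y_0,S)$. Note that
\[
T^\circ:=T^\circ(X_0,Y_0)=\mathrm{span}(u_1,\dots,u_\kappa)\otimes\R^{N'}+\R^{M'}\otimes\mathrm{span}(y_{\kappa+1},\dots,y_{H'})
\]
does not depend on $\sigma$.

\emph{The case $m=1$.} Let $\omega_*$ be the image of \eqref{param} under $(X_0,Y_0,S,T^\circ)$. It is locally finite by \eqref{dom}. Dominated convergence gives \eqref{core1} and \eqref{core2}.

\emph{The case $m=2$.} Here $\kappa\geqq1$ and $N'=e_\kappa\geqq1$. The region $\sigma_\kappa\geqq1$ contributes $O(1)$ to \eqref{scaled}. So does the region $\sigma_\kappa\leqq\ep$, because there $|\eta_\kappa|\leqq R\sigma_\kappa/\ep$ and
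\[
\int_0^\ep\Bigl(\frac{\sigma_\kappa}{\ep}\Bigr)^{N'}\frac{d\sigma_\kappa}{\sigma_\kappa}=\frac1{N'} .
\]
In the remaining region put $\sigma_\kappa=\ep^\alpha$ with $0<\alpha<1$. The measure $d\sigma_\kappa/\sigma_\kappa$ becomes $L_\ep\,d\alpha$. For fixed $\alpha$, both $\sigma_\kappa$ and $\ep/\sigma_\kappa$ tend to zero. Hence
\[
X_\ep\to X_*:=\sum_{k<\kappa}\sigma_ku_kv_k^\top,\qquad Y_\ep\to Y_0,\qquad
\sigma_\kappa D_\ep\to D_*:=\lim_{\sigma_\kappa\to0}\sigma_\kappa D_0 .
\]
The function $D_*$ is positive when $(\sigma_1,\dots,\sigma_{\kappa-1})$ and $\tau$ are strictly decreasing. Let $\omega_*$ be the image of
\[
D_*\,d\sigma_1\cdots d\sigma_{\kappa-1}\,d\tau\,d\eta\,dy\,du\,dv
\]
under $(X_*,Y_0,S,T^\circ)$. The bound \eqref{dom}, multiplied by $\sigma_\kappa$, is integrable in $\alpha$ and the remaining variables. Thus $\omega_*$ is locally finite, and dominated convergence proves \eqref{core1}. The same substitution in \eqref{param} proves \eqref{core2}, since the regions where $\sigma_\kappa\geqq1$ or $\sigma_\kappa$ lies between $\ep$ and $c\ep$ contribute $O(1)$.

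\emph{The three properties.} Property 1 follows from the invariance of $du$, $d\eta$ and $dy$. The first half of property 2 is visible from the two definitions of $\omega_*$. For the second half, take $(X,Y)$ with $XY=0$ and the stated ranks. The columns of $Y$ lie in $\ker X$ and span a space of dimension $\kappa'\leqq H'-\kappa$. So we can choose a singular value decomposition of $X$ in which these columns lie in $\mathrm{span}(v_{\kappa+1},\dots,v_{H'})$. With $\eta=0$ and $\tau=0$, this represents $(X,Y,0)$ by a point in the closure of the open set where the density is positive. Hence every neighborhood of $(X,Y,0)$ has positive mass. In property 3, we have $s=\kappa=1$, $m=2$, $D_*=1$ and $S=u_1\eta_1^\top$, as required.
\end{proof}

\end{document}
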